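# Instance-Optimal Multi-Reward Multi-Policy Evaluation and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many transitions are needed to evaluate several policies on sets of rewards along one trajectory of an unknown discounted MDP, and how many more a polynomial-time learner needs. Russo and Pacchiano (2025) gave a lower bound defined by a non-convex program, and an algorithm that matches a relaxation of unknown quality. We prove that, whenever the accuracy is at most a fixed fraction of the value span, their non-convex bound equals an explicit convex function up to universal constants. We give an algorithm that attains this function at high confidence, and show that the earlier relaxation can exceed it by a factor of order $(1-\gamma)^{-3}\epsilon^{-1}$. We then identify the sample overhead of polynomial time at small $\epsilon$. It is $1$ for finite reward sets, exactly $\pi/2$ for reward-free evaluation unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and $\Theta(S/\log S)$ for general convex reward sets on $S$ states.

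## 1 Introduction

This paper asks how efficiently, in both samples and computation, a learner can evaluate several policies on several rewards while navigating an unknown Markov Decision Process (MDP). The question arises whenever one stream of data must serve many objectives, for instance when candidate policies are compared under a range of user preferences.

Russo and Pacchiano (2025) formalized the task as estimating every value vector within $\epsilon$, at every state, with probability $1-\delta$. They showed that, as $\delta\to0$, this takes at least $\inf_\omega T_\epsilon(\omega)\log(1/\delta)$ samples. Here $\omega$ ranges over stationary state-action distributions, and the *characteristic time* $T_\epsilon(\omega)$ is defined by a non-convex search over alternative models. Their algorithm, MR-NaS, optimizes a convex upper bound $U_\epsilon$ instead. They left the gap between $U_\epsilon$ and $T_\epsilon$ open, and suggested that their lower bound loses at most a constant. Thus the optimal sample complexity was unknown, as was the possibility of attaining it efficiently.

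We resolve these questions under a per-policy version of their assumption that $\epsilon$ is small compared with the spread of the values. With $G^\pi=(I-\gamma P^\pi)^{-1}$, our first result is

$$
T_\epsilon(\omega)\asymp \max_{\pi,r,s}\sum_x\frac{\gamma^2G^\pi(s,x)^2\,\mathrm{Var}_{P(x,\pi(x))}(V^\pi_r)}{\epsilon^2\,\omega(x,\pi(x))}+\max_{\pi,r,x}\frac{\gamma\,G^\pi(x,x)\,\mathrm{sp}(V_r^\pi)}{\epsilon\,\omega(x,\pi(x))}.
$$

The constants do not depend on the MDP, discount, accuracy, allocation, policies or rewards. For one-hot rewards or reward-free evaluation, the formula holds on every MDP for all $\epsilon\le\gamma/16$, however long the horizon.

We next give an algorithm that attains this complexity. Its guarantee is non-asymptotic, and the confidence level at which it becomes optimal depends only logarithmically on the horizon and on $1/\epsilon$.

Finally, the formula isolates the one computational obstacle, which is maximizing a variance over the reward set. Approximating this maximum suffices for learning, and any learner's stopping time reveals an approximation of it. This gives matching bounds for all three kinds of reward sets considered by Russo and Pacchiano.

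| Reward sets | Best ratio to the optimal sample complexity in polynomial time (small $\epsilon,\delta$) |
|---|---|
| Finite | $1$ |
| Reward-free, $[0,1]^S$ | $\pi/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
| Convex, accessed by linear optimization | $\Theta(S/\log S)$, unconditionally |

## 2 Related Work

Designing exploration from an instance-specific lower bound was developed for bandits by Garivier and Kaufmann (2016). In MDPs the corresponding program is non-convex, so Al-Marjani et al. (2021), Russo and Vannella (2024), and Russo and Pacchiano (2025) use relaxations. Dann et al. (2023) and Chen et al. (2024) study episodic multi-policy evaluation, with bounds in terms of visitation probabilities.

Other work treats the non-convex program directly. Li et al. (2021) compute stationary points of a related problem. Ariu et al. (2026) obtain asymptotically optimal policy testing with a generative model and a prescribed allocation, using an outer search over vectors of local KL budgets. Kone and Jamieson (2026) obtain asymptotic optimality for episodic policy identification, and Poiani et al. (2026) for bandit problems with infinitely many answers. A guarantee that holds only as $\delta\to0$ cannot detect the barriers found here, since any computation depending on the MDP alone is eventually polynomial in $\log(1/\delta)$.

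Under equal sampling of all states, our variance term is the local minimax functional of Khamaru et al. (2021). The upper bounds of Pananjady and Wainwright (2021) contain a span term, with $(1-\gamma)^{-1}$ in place of $G^\pi(x,x)$. Khamaru et al. (2022) give stopping rules that require order $(1-\gamma)^{-2}$ samples per state. Our formula is two-sided, holds for every allocation, and has no such requirement.

We build on several known ideas:

- total-variance bounds (Azar et al., 2013) and variance-aware KL inequalities (Talebi and Maillard, 2018);
- lower bounds for problems with several correct answers (Degenne and Koolen, 2019);
- verification of a pilot estimate (Karnin, 2016);
- steering visit counts with a regret minimizer (Blackwell, 1956; Cheung, 2019; Al-Marjani et al., 2023).

The factors $\pi/2$ and $S/\log S$ are known thresholds for quadratic maximization (Nesterov, 1998; Briët et al., 2017; Brieden et al., 2001). We show that they govern the sample complexity of policy evaluation.

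## 3 Problem Setting

### 3.1 Markov Decision Processes

**Discounted MDPs.** The MDP has $S\ge2$ states, $A$ actions, an unknown kernel $P$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The MDP is communicating, with unknown diameter $D$: any state can be reached from any other in expected time at most $D$.

We are given a finite set $\Pi$ of deterministic policies and compact reward sets $\mathcal R_\pi\subseteq[0,1]^S$, over which the learner can maximize linear functions. The value vector is $V_r^\pi=G^\pi r$. Under another kernel $Q$ we write $V^\pi_{Q,r}$.

**Additional notation.** Let $\mathrm{sp}(f)=\max f-\min f$. For a state-action pair $z$, the row $P_z$ is the next-state law. For a nonnegative vector $n$ indexed by pairs, define

$$
|n|=\sum_zn_z,\qquad \mathrm{KL}_n(P,Q)=\sum_zn_z\mathrm{KL}(P_z\|Q_z),\qquad \iota_P(n)=\sum_s\Big|\sum_an(s,a)-\sum_zn_zP_z(s)\Big|.
$$

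We call $n$ a *flow* if $\iota_P(n)=0$, and write $\Omega$ for the flows of mass one. We set $0/0=0$. The letter $C$ denotes a universal constant, and $\Lambda$ a polynomial in $S,A,D$ only. Both may change between occurrences.

**Assumption 3.1.** *For every $\pi\in\Pi$, we have $\mathrm{sp}_\pi:=\gamma\max_{r\in\mathcal R_\pi}\mathrm{sp}(V_r^\pi)\ge8\epsilon$.*

Only one reward per policy needs a large span. If some $r\in\mathcal R_\pi$ takes both values $0$ and $1$, then $\mathrm{sp}(V_r^\pi)\ge1/2$, so $\epsilon\le\gamma/16$ suffices.

The value deviation of Russo and Pacchiano is $\rho_r^\pi(x,y)=V_r^\pi(y)-P_{x,\pi(x)}V_r^\pi$. Its largest absolute value over $y$ lies between half the span and the span. Assumption 3.1 is therefore their Assumption 4.3, imposed on each policy and with a larger constant. Some assumption is needed for our formula, because for large $\epsilon$ there are no alternative models.

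### 3.2 Online Multi-Reward Multi-Policy Evaluation

An algorithm follows one trajectory, stops after $\tau$ transitions, and returns estimates $\hat V_r^\pi$. It is *$(\epsilon,\delta)$-PAC* if, on every communicating MDP, it stops almost surely and, with probability at least $1-\delta$,

$$\|\hat V_r^\pi-V_r^\pi\|_\infty\le\epsilon\qquad\text{for all }\pi\in\Pi,\ r\in\mathcal R_\pi.$$

Put $\ell=\log(1/\delta)$ and assume $\ell\ge2$. Let $\mathrm{OPT}$ be the infimum of $\mathbb E[\tau]$ on the given instance over all PAC algorithms. These may be tailored to the instance and computationally unbounded.

An *alternative model* is a kernel $Q\gg P$ with $\|V^\pi_{Q,r}-V_r^\pi\|_\infty>2\epsilon$ for some $\pi\in\Pi$ and $r\in\mathcal R_\pi$. The characteristic time and its relaxation are

$$
T_\epsilon(\omega)^{-1}=\inf_{Q\text{ alternative}}\mathrm{KL}_\omega(P,Q),\qquad U_\epsilon(\omega)=\max_{\pi,r,x,y}\frac{\gamma^2H^2\rho_r^\pi(x,y)^2}{2\epsilon^2\omega(x,\pi(x))}.
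$$

## 4 A Convex Formula for the Minimal Sample Complexity

We first bound how far the values can move inside a KL ball. We then deduce the formula for $T_\epsilon$ and lower bounds on $\mathrm{OPT}$. Proofs are in Appendix B.

### 4.1 Set of Alternative Models

Define

$$
v(n)=\max_{\pi,r,s}\sum_x\frac{\gamma^2G^\pi(s,x)^2\,\mathrm{Var}_{P_{x,\pi(x)}}(V_r^\pi)}{n(x,\pi(x))},\qquad \kappa_\pi(n)=\max_x\frac{G^\pi(x,x)}{n(x,\pi(x))},
$$

$$
b(n)=\max_\pi\mathrm{sp}_\pi\kappa_\pi(n),\qquad\kappa(n)=\max_\pi\kappa_\pi(n),\qquad\zeta(n)=2\sqrt{\kappa(n)}+2\kappa(n).
$$

The functions $v,b,\kappa$ are convex, nonincreasing, and homogeneous of degree $-1$.

**Proposition 4.1.** *If $\mathrm{KL}_n(P,Q)\le1$ and $\zeta(n)<1$, then for all $\pi\in\Pi$ and $r\in\mathcal R_\pi$,*

$$\|V_{Q,r}^\pi-V_r^\pi\|_\infty\le\frac{\sqrt{2v(n)}+b(n)}{1-\zeta(n)}.$$

The numerator bounds the first-order change in value. All higher orders contribute only the denominator, which compares the weight of each state with the discounted number of returns to it. Under Assumption 3.1,

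$$\kappa(n)\le b(n)/(8\epsilon).\tag{1}$$

So an allocation that makes the first-order change small compared with $\epsilon$ also controls the nonlinearity. This is why the non-convexity of the set of alternatives costs only a constant.

### 4.2 Characteristic Time

Let

$$W(\omega)=\frac{2v(\omega)}{\epsilon^2}+\frac{b(\omega)}\epsilon.$$

**Theorem 4.2.** *Under Assumption 3.1, every distribution $\omega$ on state-action pairs satisfies*

$$W(\omega)/2000\le T_\epsilon(\omega)\le4W(\omega).$$

The two terms correspond to two kinds of confusing model. One tilts every row slightly in the direction of the value. The other adds a rare transition from a single state to a state of extreme value. Up to a constant, no other model is more confusing.

**Corollary 4.3.** *Under Assumption 3.1, $U_\epsilon(\omega)\le(4H^3/\epsilon)\,T_\epsilon(\omega)$. For every integer $H\ge2$ and every $\epsilon\le H/40$, some instance satisfying the assumption has $U_\epsilon(\omega)\ge H^3T_\epsilon(\omega)/(200\epsilon)$ for all $\omega$.*

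### 4.3 Sample Complexity Lower Bound

Let $W^\star,v^\star,b^\star$ be the minima of $W,v,b$ over $\Omega$, and put $\chi^\star=\epsilon b^\star/v^\star$. Unless all returns are deterministic, $v^\star>0$, and $\chi^\star\to0$ as $\epsilon\to0$.

**Theorem 4.4.** *Under Assumption 3.1, every $(\epsilon,\delta)$-PAC algorithm satisfies:*

1. *$\mathbb E[\tau]+D\ge W^\star(\ell-1)/2000$.*
2. *If $\chi^\star\le10^{-3}$, then for every integer $t_0\ge1$,*

$$\big(1+C(\chi^\star)^{1/3}\big)\big(\mathbb E[\tau\wedge t_0]+D\big)\ge W^\star\big(\ell\,\mathbb P(\tau\le t_0)-4\sqrt\ell\big).$$

The second bound has the sharp leading constant. Its truncated form will let us extract information from simulated runs in Section 6.

## 5 Design-and-Verify for Policy Evaluation

The algorithm estimates the model, designs an allocation that would certify the estimate, and checks the estimate on fresh samples. Proofs are in Appendix C.

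**Optimization over sets of rewards.** For fixed $(\pi,s)$, the sum defining $v(n)$ is a quadratic form $r^\top\Sigma_{\pi,s}(n)r$. Its matrix is positive semidefinite and annihilates $\mathbf 1$. Call such matrices *admissible*, and let $\mathrm{quad}_{\mathcal R}(\Sigma)=\max_{r\in\mathcal R}r^\top\Sigma r$.

**Definition 5.1.** For $\alpha\ge1$, an *$\alpha$-oracle* for $\mathcal R$ takes an admissible $\Sigma$ and returns $Z\succeq0$ such that $\langle\Sigma,Z\rangle\ge\mathrm{quad}_{\mathcal R}(\Sigma)$, and $\langle\Sigma',Z\rangle\le\alpha\,\mathrm{quad}_{\mathcal R}(\Sigma')$ for every admissible $\Sigma'$.

For example, an $\alpha$-approximate maximizer $r$ gives $Z=\alpha rr^\top$.

**Proposition 5.2.** *Polynomial-time $\alpha$-oracles exist with $\alpha=1$ for finite sets, with any fixed $\alpha>\pi/2$ for $[0,1]^S$, and with $\alpha=O(S/\log S)$ for convex sets.*

To examine a candidate $n$ in an estimated model $\hat P$, compute all quantities in $\hat P$ and obtain $Z_{\pi,s}$ from the oracle at $\Sigma_{\pi,s}(n)$. Form the convex function

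$$\bar F(n')=\max_{\pi,s}\sqrt{2\langle\Sigma_{\pi,s}(n'),Z_{\pi,s}\rangle}+b(n')+\epsilon\zeta(n').$$

We call $n$ *certified* if $\bar F(n)<\epsilon$. Otherwise a subgradient gives a cut that retains $\{\bar F<\epsilon\}$. These cuts drive the ellipsoid method (Grötschel et al., 1988). As usual, we suppress rounding to polynomially many bits.

**Sampling rule.** We navigate with UCRL2 (Jaksch et al., 2010). Each run starts afresh, and a run of length $k$ uses confidence parameter $k^{-2}$.

- $\mathrm{Visit}(z)$ makes runs of lengths $2,4,8,\ldots$, rewarding only the pair $z$, until $z$ is played.
- $\mathrm{Track}(\omega,K)$ makes $K$ runs of length $K$. If $\omega_l$ is the vector of empirical frequencies in run $l$, then run $i+1$ uses the reward $Y_i^+/K$, where $Y_i=\sum_{l\le i}(\omega-\omega_l)$.

**Stopping rule.** We stop when two estimates of the kernel are close in the Hellinger distance, given by $h^2(P,Q)=\sum_{z,y}\big(\sqrt{P_z(y)}-\sqrt{Q_z(y)}\big)^2$.

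> **Algorithm 1: Design-and-Verify.** Set $d=\ell^{-1/8}/10$. In round $j=0,1,\ldots$, put $t=(1+d)^j$ and $m=\lceil S^2At/d^4\rceil$. Let $\beta$ be the least integer $\beta\ge\ell$ with
> $$(\beta t+m+2)^{S^2A}e^{-(1-3d)^2\beta}\le\frac{\delta}{2(j+1)^2}.$$
>
> 1. **Pilot.** Use Visit to collect $m$ new transitions from every pair. Let $\hat P$ be their empirical kernel.
> 2. **Design.** Run the ellipsoid method on $\{n:\ n\ge \frac{dt}{SA}\mathbf 1,\ |n|\le t,\ \iota_{\hat P}(n)\le6dt\}$ until it finds a certified $n$. If the volume first drops below $(\frac{dt}{SA})^{SA}$, go to the next round.
> 3. **Collect.** Run $\mathrm{Track}(n/t,\lceil\sqrt{\beta t}\rceil)$. Then use Visit until this step has produced $N_z=\lceil\beta n_z\rceil+m$ transitions from each $z$. Let $\tilde P_z$ be the empirical law of the first $N_z$.
> 4. **Verify.** If $h^2(\hat P,\tilde P)\le4d^2/t$, stop and return the values of $\hat P$.

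**Theorem 5.3.** *With $\alpha$-oracles, Algorithm 1 is $(\epsilon,\delta)$-PAC. Its expected running time and number of oracle calls are polynomial in $S,A,D,H,|\Pi|,\alpha,1/\epsilon,\ell$. Under Assumption 3.1,*

$$
\mathbb E[\tau]\le\Phi\big(\ell+\Lambda\ell^{15/16}+\Lambda\log\Phi\big),\qquad \Phi=\alpha W^\star\big(1+C\min\{1,\chi^\star\}^{1/3}\big).
$$

A $1$-oracle always exists if computation is ignored. Hence, under Assumption 3.1 and for $\ell\ge\Lambda\log W^\star$,

$$\mathrm{OPT}\asymp W^\star\ell\asymp\inf_{\omega\in\Omega}T_\epsilon(\omega)\,\ell.$$

The lower bound of Russo and Pacchiano is thus tight up to a universal constant. For finite and reward-free sets, it is attained up to such a constant in polynomial time. Neither aperiodicity nor a unique optimal allocation is needed.

## 6 The Price of Polynomial Time

We now show that the factors in Proposition 5.2 are unavoidable for every efficient learner.

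**Definition 6.1.** A PAC algorithm is *efficient with ratio $\alpha$* if the following hold.

- Its expected running time is polynomial in $S,A,D,H,1/\epsilon,\ell$ and the input size.
- There are a constant $\chi_0>0$ and a polynomial $p$ such that $\mathbb E[\tau]\le\alpha\,\mathrm{OPT}$ whenever Assumption 3.1 holds, $\chi^\star\le\chi_0$, and $\ell\ge p(S,A,D,H,1/\epsilon)$.

**Theorem 6.2.**

1. *For finite reward sets, every constant ratio above $1$ is efficiently achievable.*
2. *For reward-free evaluation, every constant ratio above $\pi/2$ is efficiently achievable. No constant ratio below $\pi/2$ is, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
3. *For convex reward sets accessed through linear optimization, the ratio $O(S/\log S)$ is efficiently achievable, and no ratio $o(S/\log S)$ is.*

*Both impossibility results hold with one action and one policy.*

With one action there is no exploration to plan, so the difficulty lies entirely in knowing when to stop. The proof, in Appendix D, encodes an arbitrary admissible quadratic form in the next-state variance of one rarely visited state.

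## 7 Conclusions

Under Assumption 3.1, the high-confidence sample complexity of multi-reward multi-policy evaluation is given, up to universal constants, by a convex formula with a variance term and a span term. The overhead of efficient learning comes from quadratic maximization over the reward set, and we determined it for finite, reward-free and general convex sets.

Our results do not cover accuracies comparable to or larger than the value span, or moderate confidence levels. The sharp constants require the variance term to dominate, and we have not optimized the polynomial $\Lambda$.

# Appendix

## A Additional Notation

When a policy and reward are fixed, we drop them from the notation. We write $P_x,n_x$ for the row and weight of $(x,\pi(x))$, and $G_Q$ for the resolvent of $Q$. The symbols $\mathrm{Var}_x$ and $\mathrm{sd}_x$ denote variance and standard deviation under $P_x$. We repeatedly use $G(s,x)\le G(x,x)$ and

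$$-\log(1-u)\le u+\frac{u^2}{2(1-|u|)}\qquad(|u|<1).\tag{2}$$

We need a substitute for KL that satisfies a triangle inequality. For distributions $p,q$, let $\Delta(p,q)$ be the least $t\ge0$ such that

$$|(q-p)f|\le\sqrt2\,t\,\mathrm{sd}_p(f)+t^2\mathrm{sp}(f)\qquad\text{for all }f.$$

Put $\Delta_n(P,Q)^2=\sum_zn_z\Delta(P_z,Q_z)^2$.

**Lemma A.1.**

- *(a) $\Delta(p,q)^2\le\min\{\mathrm{KL}(p\|q),\,2h^2(p,q)\}$.*
- *(b) $\mathrm{sd}_q(f)\le\mathrm{sd}_p(f)+\Delta(p,q)\,\mathrm{sp}(f)$.*
- *(c) $\Delta(p,q')\le\Delta(p,q)+\Delta(q,q')$, and likewise for $\Delta_n$.*

*Proof.* We may assume $pf=0$ and $B:=\mathrm{sp}(f)>0$. Let $\sigma=\mathrm{sd}_p(f)$ and $k=\mathrm{KL}(p\|q)$.

(a) For $0<\lambda<1/B$, the variational formula for KL and (2) give

$$k\ge p\log(1-\lambda f)-\log\big(1-\lambda qf\big)\ge-\frac{\lambda^2\sigma^2}{2(1-\lambda B)}+\lambda qf.$$

With $1/\lambda=B+u$, this reads $qf\le kB+ku+\sigma^2/(2u)$. Optimize over $u>0$ and repeat for $-f$. For the Hellinger bound, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Cauchy–Schwarz gives $|(q-p)f|\le2h\sigma+h^2B$.

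(b) Applying the definition to $f^2$ gives $qf^2\le\sigma^2+\sqrt2\Delta\sigma B+\Delta^2B^2\le(\sigma+\Delta B)^2$.

(c) Let $t=\Delta(p,q)$ and $t'=\Delta(q,q')$. By (b),

$$|(q'-p)f|\le\sqrt2(t+t')\sigma+(t^2+\sqrt2tt'+t'^2)B.$$

The last coefficient is at most $(t+t')^2$. Minkowski's inequality gives the claim for $\Delta_n$. ∎

If $\Delta_n(P,Q)\le1$ and $a_x\ge0$, Cauchy–Schwarz yields

$$\sum_xa_x|(Q_x-P_x)f|\le\sqrt{2\sum_x\frac{a_x^2\mathrm{Var}_x(f)}{n_x}}+\mathrm{sp}(f)\max_x\frac{a_x}{n_x}.\tag{3}$$

## B Theoretical Results

### B.1 Proof of Proposition 4.1

The main step is a contraction in the norm $\|G|g|\|_\infty$, a discrete form of the Kato norm from potential theory.

**Lemma B.1.** *Fix $\pi\in\Pi$, and suppose $\Delta_n(P,Q)\le1$ and $\zeta=\zeta(n)<1$. For any vector $g_0$, let $f=G_Qg_0$ and $X=\|G|g_0|\|_\infty/(1-\zeta)$. Then*

$$\|f\|_\infty\le X,\qquad\|f-Gg_0\|_\infty\le\zeta X,\qquad\max_s\gamma^2\sum_xG(s,x)\mathrm{Var}_x(f)\le2X^2.$$

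*Proof.* Put $g=(I-\gamma P)f=g_0+\gamma(Q-P)f$ and $X'=\|G|g|\|_\infty$. Then $\|f\|_\infty\le X'$. Since $\gamma P_xf=f(x)-g(x)$,

$$\gamma^2\mathrm{Var}_x(f)\le\gamma P_xf^2-f(x)^2+2|f(x)||g(x)|.$$

Multiply by $G(s,x)$ and sum over $x$. The first two terms sum to $-f(s)^2$, so

$$\gamma^2\sum_xG(s,x)\mathrm{Var}_x(f)\le2X'^2.$$

Now apply (3) with $a_x=\gamma G(s,x)$, using $G(s,x)/n_x\le\kappa$ and $\mathrm{sp}(f)\le2X'$:

$$\gamma\,\big\|G|(Q-P)f|\big\|_\infty\le(2\sqrt\kappa+2\kappa)X'=\zeta X'.$$

Therefore $X'\le\|G|g_0|\|_\infty+\zeta X'$, that is, $X'\le X$. Since $f-Gg_0=\gamma G(Q-P)f$, all three claims follow. ∎

For Proposition 4.1, take $g_0=\gamma(Q-P)V$. Then $f=V_Q-V$, and (3) gives $\|G|g_0|\|_\infty\le\sqrt{2v(n)}+b(n)$. This proves the proposition under the hypothesis $\Delta_n(P,Q)\le1$, which is weaker than the stated one by Lemma A.1(a). ∎

### B.2 Proof of Theorem 4.2

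For $\omega$ with $b(\omega)<\infty$, write $\chi(\omega)=\epsilon b(\omega)/v(\omega)$.

**Lemma B.2.** *Suppose Assumption 3.1 holds and $\chi=\chi(\omega)\le1/100$. Let $(\pi,r,s)$ attain $v=v(\omega)$. For $0<|\xi|\le4\epsilon$, set*

$$\psi(x,y)=\frac{\xi\gamma G(s,x)\rho(x,y)}{v\,\omega_x},\qquad Q^\xi_x(y)=P_x(y)\big(1+\psi(x,y)\big),$$

*with $\psi=0$ on pairs not used by $\pi$. Then $Q^\xi$ is a kernel with the same support as $P$, and*

$$|\psi|\le4\chi,\qquad \mathrm{KL}_\omega(P,Q^\xi)\le\sum_x\omega_xP_x\psi^2=\frac{\xi^2}v,\qquad|V_{Q^\xi}(s)-V(s)-\xi|<5\sqrt\chi\,|\xi|.$$

*Proof.* We have $P_x\psi=0$ and $|\psi|\le|\xi|b(\omega)/v\le4\chi$. The second moment follows from the definition of $v$, and the KL bound follows from (2).

For $n=v\omega/\xi^2$, we thus have $\Delta_n(P,Q^\xi)\le1$ and $b(n)\le16\chi\epsilon$. By (1), $\kappa(n)\le2\chi$, which gives $\zeta/(1-\zeta)<5\sqrt\chi$. The vector $g_0=\gamma(Q^\xi-P)V$ has entries

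$$g_0(x)=\frac{\xi\gamma^2G(s,x)\mathrm{Var}_x(V)}{v\,\omega_x}.$$

Hence $(Gg_0)(s)=\xi$. Cauchy–Schwarz and the maximality of $s$ give $\|G|g_0|\|_\infty\le|\xi|$. Apply Lemma B.1. ∎

**Upper bound.** Assume $W(\omega)<\infty$ and take $n=4W(\omega)\omega$. Then $2v(n)\le\epsilon^2/4$, $b(n)\le\epsilon/4$, and $\zeta(n)<1/2$ by (1). By Proposition 4.1, a kernel with $\mathrm{KL}_n(P,Q)\le1$ changes no value by more than $3\epsilon/2$, so it is not an alternative. Hence $T_\epsilon(\omega)\le4W(\omega)$.

**Lower bound from one row.** Let $(\pi,x)$ attain $b(\omega)$. Choose $r,y$ with $\gamma|\rho(x,y)|\ge\mathrm{sp}_\pi/2$. For $u>0$, put $\lambda=u/(1+u)$ and replace row $x$ by $Q_x=(1-\lambda)P_x+\lambda e_y$. Then $\mathrm{KL}_\omega(P,Q)\le\omega_xu$, and

$$V_Q(x)-V(x)=\lambda G_Q(x,x)\,\gamma\rho(x,y).$$

Let $\phi(s)$ be the expectation of $\gamma$ raised to the hitting time of $x$ from $s$. It does not depend on row $x$. Therefore

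$$\frac1{G_Q(x,x)}=1-\gamma Q_x\phi\le\lambda+\frac{1-\lambda}{G(x,x)},\qquad\text{so}\qquad\lambda G_Q(x,x)\ge\frac{uG(x,x)}{1+uG(x,x)}.$$

Since $8\epsilon/\mathrm{sp}_\pi\le1$, the value moves by more than $2\epsilon$ whenever $uG(x,x)>8\epsilon/\mathrm{sp}_\pi$. Consequently

$$T_\epsilon(\omega)\ge b(\omega)/(8\epsilon).\tag{4}$$

This also covers the case $b(\omega)=\infty$.

**Combining the bounds.** If $\chi(\omega)>1/100$, then $W\le201b/\epsilon\le1608\,T_\epsilon$ by (4). Otherwise Lemma B.2 shows that $Q^{4\epsilon}$ is an alternative, and so $T_\epsilon\ge v/(16\epsilon^2)\ge W/33$. ∎

### B.3 Proof of Corollary 4.3

We have $\gamma|\rho|\le\mathrm{sp}_\pi\le H$ and $G(x,x)\ge1$. Thus $U_\epsilon\le H^3b/(2\epsilon^2)$, and (4) gives the first claim.

For the second, let the target policy move deterministically around a cycle of $2H$ states, with reward $1$ on $H$ consecutive states and $0$ elsewhere. A second action stays in place, so the MDP is aperiodic. Here $v=0$ and $G(x,x)=(1-\gamma^{2H})^{-1}\le1.2$. Also

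$$\mathrm{sp}_\pi\ge\gamma H\,\frac{1-\gamma^H}{1+\gamma^H}\ge\frac H5\ge8\epsilon.$$

With $w=\min_x\omega_x$, Theorem 4.2 gives $T_\epsilon\le5\,\mathrm{sp}_\pi/(\epsilon w)$, whereas $U_\epsilon\ge H^2\mathrm{sp}_\pi^2/(8\epsilon^2w)$. Divide the two bounds. ∎

### B.4 Proof of Theorem 4.4

After an integrable stopping time $\sigma$, extend the trajectory back to its initial state in expected time at most $D$. The expected counts of this closed path form a flow $n=|n|\omega$, with $\omega\in\Omega$ and $|n|\le\mathbb E\sigma+D$. This flow dominates the expected counts at time $\sigma$. Note also that every $Q\gg P$ is communicating, so the PAC guarantee applies to it.

**Part 1.** Assume $\mathbb E\tau<\infty$ and take $\sigma=\tau$. No answer is correct for both $P$ and an alternative $Q$. The change-of-measure inequality (Kaufmann et al., 2016) therefore gives

$$\mathrm{KL}_n(P,Q)\ge\mathrm{kl}(\delta,1-\delta)\ge\ell-1,$$

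where $\mathrm{kl}$ is the Bernoulli divergence. Thus $|n|\ge T_\epsilon(\omega)(\ell-1)$, and Theorem 4.2 applies.

**Part 2.** Take $\sigma=\tau\wedge t_0$ and $\theta=(\chi^\star)^{1/3}\le1/10$. Let $\omega_b$ minimize $b$ over $\Omega$, and put $\omega'=(1-\theta)\omega+\theta\omega_b$. Since $b(\omega')\le b^\star/\theta$ and $v(\omega')\ge v^\star$, we have $\chi(\omega')\le\theta^2$.

Apply Lemma B.2 at $\omega'$ with $\xi=(1+10\theta)\epsilon$. The values of $Q^\xi$ and $Q^{-\xi}$ at $s$ differ by more than $2\xi(1-5\theta)\ge2\epsilon$. Every answer is therefore wrong for at least one of them.

Let $\psi_i$ be $\psi$ evaluated at the $i$-th transition. The log-likelihood ratios of $P$ against $Q^{\pm\xi}$ are $L_\pm=-\sum_{i\le\sigma}\log(1\pm\psi_i)$. Put $L=\max(L_+,L_-)$. Changing measure on the two error events gives $\mathbb E[e^{-L}\mathbf 1\{\tau\le t_0\}]\le2\delta$. Also $\mathbb Ee^{-L}\le1$. Hence $\mathbb E\exp(\ell\,\mathbf 1\{\tau\le t_0\}-L)\le3$, and Jensen's inequality yields

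$$\mathbb EL\ge\ell\,\mathbb P(\tau\le t_0)-\log3.$$

The $\psi_i$ are martingale differences. With $I=\mathbb E\sum_{i\le\sigma}\psi_i^2$, inequality (2) gives

$$\mathbb EL\le\sqrt I+\frac I{2(1-4\theta^2)}.$$

Considering the cases $I\ge2\ell$ and $I<2\ell$ separately, we obtain

$$I\ge2(1-4\theta^2)\big(\ell\,\mathbb P(\tau\le t_0)-4\sqrt\ell\big).$$

Finally, $\omega\le\omega'/(1-\theta)$ and $W^\star\le(2+\theta^2)v(\omega')/\epsilon^2$. Therefore

$$I\le\frac{|n|\,\xi^2}{(1-\theta)v(\omega')}\le(1+C\theta)\frac{2|n|}{W^\star}.$$

Comparing the two bounds on $I$ finishes the proof. ∎

## C Analysis of Design-and-Verify

### C.1 Proof of Proposition 5.2

For finite sets, enumerate the rewards.

For the cube, $\Sigma\mathbf 1=0$ implies $\mathrm{quad}(\Sigma)=\frac14\max_{u\in\{\pm1\}^S}u^\top\Sigma u$. Nesterov (1998) shows that $\langle\Sigma,X\rangle\le\frac\pi2\max_uu^\top\Sigma u$ for all $\Sigma\succeq0$ and all $X\succeq0$ with unit diagonal. Maximize $\langle\Sigma,X\rangle$ over such $X$ within a factor $1+\eta$, and return $Z=(1+\eta)X/4$. This is a $(1+\eta)\pi/2$-oracle.

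For convex sets we use a net argument, as in radius approximation (Brieden et al., 2001). Write $\Sigma=B^\top B$ with $B$ square, and split its rows into blocks $B_i$ of size at most $k=\lceil\log_2S\rceil$. For each block, take a $1/2$-net of the unit sphere of size $e^{O(k)}$, obtained from a grid. For every net vector $u$, maximize $u^\top B_ir$ over $\mathcal R$.

At an optimal reward, one block carries at least a fraction $1/\lceil S/k\rceil$ of $\|Br\|_2^2$. So the best reward found is within a factor $4\lceil S/k\rceil$ of optimal. ∎

### C.2 Stability of the Design

Let $F_Q(n)=\sqrt{2\alpha v_Q(n)}+b_Q(n)+\epsilon\zeta_Q(n)$, where the subscript indicates the kernel. Call a flow $n$ of $P$ *safe* if $F_Q(n)<\epsilon$ whenever $\Delta_n(P,Q)\le1$. A safe flow has mass at least one, because $\kappa(n)<1$.

Visiting all pairs in turn and returning to the start gives a flow $n\ge\mathbf 1$ of mass at most $SA(D+1)$. For every $Q$, the quantities $v_Q,b_Q,\kappa_Q$ are at most $H^4/\min_zn_z$. Hence a safe flow of polynomial mass always exists, and $W^\star$ is polynomially bounded.

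**Lemma C.1.** *Under Assumption 3.1, there is a safe flow of mass at most $\Phi$.*

*Proof.* Suppose $\Delta_n(P,Q)\le1$ and $\zeta<1$, and let $X=(\sqrt{2v}+b)/(1-\zeta)$, with all quantities evaluated at $n$. We claim that

$$(1-\zeta)\kappa_Q\le\kappa,\qquad(1-\zeta)b_Q\le b+\zeta X,\qquad(1-\zeta)\sqrt{v_Q}\le\sqrt v+b+\zeta X.\tag{5}$$

Fix $(\pi,r)$. Lemma B.1 with $g_0=e_x$ gives $(1-\zeta)G_Q(x,x)\le G(x,x)$. Moreover, $f=V_Q-V$ satisfies $\|f\|_\infty\le X$, so $\gamma\kappa_\pi\mathrm{sp}(V_Q)\le b+2\kappa X$. These facts give the first two inequalities.

For the third, Lemma A.1(b) gives

$$\sigma'_x:=\mathrm{sd}_{Q_x}(V_Q)\le\mathrm{sd}_x(V)+\mathrm{sd}_x(f)+\Delta(P_x,Q_x)\,\mathrm{sp}(V_Q).$$

Let $u\ge0$ satisfy $\sum_xn_xu_x^2\le1$. By Cauchy–Schwarz and the variance bound in Lemma B.1, for every $s$,

$$\gamma\sum_xG(s,x)u_x\sigma'_x\le\sqrt v+\sqrt{2\kappa}X+b+2\kappa X\le\sqrt v+b+\zeta X.$$

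Lemma B.1 with $g_0(x)=\gamma u_x\sigma'_x$ lets us replace $G$ by $G_Q$ at the cost of a factor $(1-\zeta)^{-1}$. Maximizing over $u,s,r,\pi$ proves (5).

Now suppose $2\alpha v(n)\le\epsilon^2$ and $\alpha b(n)\le\theta^2\epsilon$ for some $0<\theta\le1/2$. Then $\zeta\le\theta$ by (1), and $\sqrt\alpha X\le3\epsilon$. So (5) gives

$$F_Q(n)\le\sqrt{2\alpha v(n)}+C\theta\epsilon.$$

Let $\omega_v,\omega_b$ minimize $v,b$ over $\Omega$. For a sufficiently large universal $C_0$ and any $\theta\le1/(2C_0)$, the flow

$$n=\frac{2\alpha v^\star}{(1-C_0\theta)\epsilon^2}\,\omega_v+\frac{\alpha b^\star}{\theta^2\epsilon}\,\omega_b$$

is therefore safe. Choose $\theta=\min\{(\chi^\star)^{1/3},1/(2C_0)\}$ and use $W^\star\ge2v^\star/\epsilon^2+b^\star/\epsilon$ to get $|n|\le\Phi$. ∎

### C.3 Navigation

We use Theorem 2 of Jaksch et al. (2010). For rewards in $[0,1]$ with optimal average reward $g^\star$, and from any initial state, UCRL2 with confidence parameter $\delta'$ collects at least

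$$kg^\star-34DS\sqrt{Ak\log(k/\delta')}$$

in $k>1$ steps, with probability at least $1-\delta'$.

**Lemma C.2.** *From any state, Visit takes expected time at most $\Lambda$. If $\omega\ge0$, $|\omega|\le1$ and $K\ge2$, the counts $N$ of $\mathrm{Track}(\omega,K)$ satisfy*

$$\mathbb E\|(K^2\omega-N)^+\|_1\le\Lambda K^2\sqrt{K^{-1/3}+\iota_P(\omega)}.$$

*Proof.* The indicator reward of a pair has $g^\star\ge1/(D+1)$. A run of length $k\ge\Lambda$ therefore misses the pair with probability at most $k^{-2}$. Summing over the doubling lengths proves the first claim.

For a reward $u\in[0,1]^{SA}$, the average-reward optimality equation provides a bias $\phi$ with $0\le\phi\le D$ and $u(s,a)\le g^\star+\phi(s)-P_{s,a}\phi$. Hence $\langle u,\omega\rangle\le g^\star+D\iota_P(\omega)$. A run of length $K$ has expected average reward at least $g^\star-\Lambda K^{-1/3}$. Conditionally on the past, this gives

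$$\mathbb E\langle Y_i^+,\omega-\omega_{i+1}\rangle\le K\big(\Lambda K^{-1/3}+D\iota_P(\omega)\big).$$

Summing the inequalities $\|Y_{i+1}^+\|_2^2\le\|Y_i^+\|_2^2+2\langle Y_i^+,\omega-\omega_{i+1}\rangle+2$, we get

$$\mathbb E\|Y_K^+\|_2^2\le\Lambda K^2\big(K^{-1/3}+\iota_P(\omega)\big).$$

The second claim follows because $K^2\omega-N=KY_K$. ∎

### C.4 Proof of Theorem 5.3

**Correctness.** Condition on the history before a Collect step. The numbers $N_z$ are then fixed, and the first $N_z$ new transitions from each pair are independent samples from the corresponding rows. Since $N_z\ge\beta n_z$, the method of types gives

$$\mathbb P\big(\mathrm{KL}_n(\tilde P,P)>(1-3d)^2\big)\le\prod_z(N_z+1)^S\,e^{-(1-3d)^2\beta}\le\frac\delta{2(j+1)^2}.$$

Outside this event, acceptance and Lemma A.1 imply

$$\Delta_n(\hat P,P)\le\Delta_n(\hat P,\tilde P)+\Delta_n(\tilde P,P)\le\sqrt8\,d+1-3d\le1.$$

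Certification gives $\sqrt{2v_{\hat P}(n)}+b_{\hat P}(n)<\epsilon(1-\zeta_{\hat P}(n))$. The form of Proposition 4.1 proved in Appendix B.1, centered at $\hat P$, now shows that all estimates are $\epsilon$-accurate. The error probabilities of the rounds sum to less than $\delta$.

**Progress.** Call an empirical kernel *accurate* if its squared Hellinger distance from $P$ is at most $d^2/t$. A row estimated from at least $m$ samples has expected squared distance at most $S/m$, by comparison with the chi-square divergence. By Markov's inequality, each of $\hat P,\tilde P$ is inaccurate with conditional probability at most $d^2$. If both are accurate, Verify accepts.

Let $n^\circ$ be a safe flow, and let $j_0$ be the first round with $(1-2d)t\ge|n^\circ|$. Then $t_{j_0}\le(1+4d)|n^\circ|$. Consider a round $j\ge j_0$ with an accurate pilot. We have $\Delta_{n^\circ}(P,\hat P)\le1$ and $\max_z\|\hat P_z-P_z\|_1\le2d$. Hence the cube

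$$n^\circ+\Big[\frac{dt}{SA},\frac{2dt}{SA}\Big]^{SA}$$

lies in the design polytope, and $F_{\hat P}<\epsilon$ on it. Every function $\bar F$ is at most $F_{\hat P}$, so no cut removes a point of the cube. Design therefore succeeds.

It follows that round $j_0+i$ is reached with probability at most $(2d^2)^i$. In particular, the algorithm stops almost surely.

**Sample complexity.** The definition of $\beta$ gives

$$\beta\le(1+Cd)\ell+\Lambda\log(2t\ell).\tag{6}$$

A pilot costs at most $\Lambda m\le\Lambda t\sqrt\ell$ in expectation. After an accurate pilot, any designed $n$ has $\iota_P(n/t)\le8d$. By Lemma C.2, the expected cost of Collect is then at most

$$c_j:=\beta_jt_j(1+\Lambda\ell^{-1/16}).$$

After any pilot, it is at most $\Lambda\beta_jt_j$.

Let $p_j$ be the probability of reaching round $j$, and $s_j$ the probability of stopping in it. Collect is executed in round $j$ with probability at most $s_j+2d^2p_j$. Thus

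$$\mathbb E\tau\le\sum_js_jc_j+\Lambda\sum_jp_jt_j\big(\sqrt\ell+d^2\beta_j\big).$$

By the geometric tail after $j_0$, the first sum is at most $(1+Cd^2)c_{j_0}$. Since $\sum_{j\le j_0}t_j\le2t_{j_0}/d$, the second term is at most $\Lambda t_{j_0}(\sqrt\ell/d+d\beta_{j_0})$. With (6), this gives

$$\mathbb E\tau\le|n^\circ|\big(\ell+\Lambda\ell^{15/16}+\Lambda\log|n^\circ|\big).$$

Lemma C.1 yields the stated bound. Each Design step takes $O((SA)^2\log(SA/d))$ ellipsoid iterations, and UCRL2 can be implemented in polynomial time. Since a safe flow of polynomial mass always exists, the running-time claim follows. ∎

## D Proof of Theorem 6.2

For achievability, combine Proposition 5.2 and Theorem 5.3 with Theorem 4.4(2), letting $t_0\to\infty$. Take $\chi_0$ small and the polynomial threshold on $\ell$ large. It remains to prove the two impossibility results.

### D.1 Encoding a Quadratic Form

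Fix a constant $\eta\le1/10$ with $\eta^3\le\chi_0$. Let $B\in[-1,1]^{J\times N}$ satisfy $B\mathbf 1=0$. Set

$$H=\lceil4N^2J/\eta\rceil,\qquad q=\frac{\eta}{4H^4(2J+N)},\qquad\epsilon=\frac{\eta^3}{4H^2}.$$

Consider the one-action MDP with states $o$, $y_j^\pm$ for $j\le J$, and $w_i$ for $i\le N$, and the following transitions.

- From $o$, move to a uniformly random $y$-state.
- From $y_j^\pm$, move to $w_i$ with probability $(1\pm B_{ji})/N$.
- From $w_i$, stay with probability $\gamma$, move to $o$ with probability $(1-\gamma)q$, and otherwise move to a uniformly random $y$-state.

The chain is irreducible and aperiodic, and its diameter is polynomial in $N,J$. Put $M=q+1+H$. The only element of $\Omega$ gives mass $q/M$ to $o$, mass $1/(2JM)$ to each $y$-state, and mass $H/(NM)$ to each $w$-state.

Write $r_w$ for the restriction of a reward to the $w$-states, and let $\Gamma=\max_{r\in\mathcal R}\|Br_w\|_2^2$.

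**Lemma D.1.** *If $\Gamma\ge1/N$, then Assumption 3.1 holds, $\chi^\star\le\eta^3$, and $W^\star=(1+O(\eta))\,c_B\Gamma$. The number $c_B$ does not depend on $\mathcal R$ and is computable in polynomial time.*

*Proof.* The Bellman equations give, with constants independent of $i,j$ and the sign,

$$V(w_i)=\frac{r(w_i)}{1-\gamma^2}+\text{const},\qquad V(y_j^\pm)=r(y_j^\pm)\pm\frac{\gamma(Br_w)_j}{(1-\gamma^2)N}+\text{const}.$$

Hence $\big|\mathrm{sd}_o(V)-\lambda\|Br_w\|_2\big|\le1/2$, where $\lambda=\gamma/\big((1-\gamma^2)N\sqrt J\big)$. Our choice of $H$ ensures $\lambda\sqrt\Gamma\ge1/\eta$. Therefore

$$\sigma:=\max_{r\in\mathcal R}\mathrm{sd}_o(V)=(1+O(\eta))\lambda\sqrt\Gamma,\qquad\sigma\ge1.$$

In particular $\mathrm{sp}_\pi\ge2\gamma\sigma\ge1\ge8\epsilon$.

The largest contribution of state $o$ to $v^\star$ is $\gamma^2G(o,o)^2\sigma^2M/q\ge M/(4q)$. All other states together contribute at most $H^4M(2J+N)=\eta M/(4q)$. Moreover, $b^\star\le H^2M/q\le4H^2v^\star$, so $\chi^\star\le\eta^3$. The lemma follows with

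$$c_B=\frac{2\gamma^2G(o,o)^2\lambda^2M}{q\epsilon^2}.\qquad∎$$

Now take an efficient algorithm with ratio $\alpha$, and let $\ell$ be a sufficiently large polynomial in $N,J$. Theorem 5.3 with an exact oracle bounds $\mathrm{OPT}$ from above. Together with Theorem 4.4(2) and Lemma D.1, it gives, for every $t_0$,

$$\mathbb E\tau\le\alpha(1+C\eta)\,c_B\Gamma\ell,\qquad\mathbb E[\tau\wedge t_0]\ge\big(\mathbb P(\tau\le t_0)-C\eta\big)\,c_B\Gamma\ell.\tag{7}$$

### D.2 Reward-Free Evaluation

Briët et al. (2017, Theorem 1.3) prove that approximating the $\ell_2\to\ell_1$ norm of a real matrix within any constant factor better than $\sqrt{2/\pi}$ is NP-hard. By duality and squaring, it is NP-hard to approximate $\max_{\|u\|_\infty\le1}\|B_0u\|_2^2$ within any constant factor below $\pi/2$.

Scale $B_0$ so that its largest absolute entry is one. Apply the construction to $B=[B_0,-B_0]$ with $\mathcal R=[0,1]^S$. Then $\Gamma$ is exactly this maximum, and $\Gamma\ge1$.

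Choose a polynomial $t_0$ that exceeds $\mathbb E\tau/\eta$, so that $\mathbb P(\tau\le t_0)\ge1-\eta$. By (7),

$$(1-C\eta)\,\Gamma\le\frac{\mathbb E[\tau\wedge t_0]}{c_B\ell}\le\alpha(1+C\eta)\,\Gamma.$$

The chain is explicit, so we can simulate the learner on it. By Hoeffding's inequality, polynomially many runs estimate $\mathbb E[\tau\wedge t_0]$ within a factor $1\pm\eta$ with probability $0.9$. Their total expected time is polynomial, and truncating it at ten times that bound adds failure probability at most $0.1$.

If $\alpha<\pi/2$, a sufficiently small constant $\eta$ gives a randomized polynomial-time approximation of $\Gamma$ within a constant factor below $\pi/2$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

### D.3 Convex Reward Sets

We hide one long direction in a small ball, as in the lower bounds for radius approximation (Brieden et al., 2001). Take $B=I-\mathbf 1\mathbf 1^\top/N$, so that $S=3N+1$. Fix $\eta$ small enough that $C\eta\le1/4$ in (7). On these instances, the learner's expected number of linear-optimization queries is at most $N^k$, for some constant $k$ and all large $N$.

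Let $\mathbb B$ be the unit ball of $\mathbf 1^\perp\subset\mathbb R^N$, and put $a^2=4(k+1)\log N/N$. For a unit vector $u\in\mathbf 1^\perp$, define reward sets on the $w$-states by

$$\mathcal R_0=\tfrac12\mathbf 1+\tfrac a2\mathbb B,\qquad\mathcal R_u=\tfrac12\mathbf 1+\tfrac12\mathrm{conv}(a\mathbb B\cup\{u\}),$$

with reward zero elsewhere. For large $N$, their values of $\Gamma$ are $a^2/4$ and $1/4$, both at least $1/N$.

Run the learner on $\mathcal R_0$, and let $t_0=\lceil8\mathbb E\tau\rceil$. By Markov's inequality, with probability at least $3/4$ it stops by time $t_0$ after at most $8N^k$ queries.

Draw $u$ uniformly, independently of this run. Consider a query whose projection on $\mathbf 1^\perp$ is $c$. If $c=0$, let both oracles return $\frac12\mathbf 1$. Otherwise the two sets give the same answer unless $\langle c,u\rangle\ge a\|c\|_2$. By the spherical cap bound, this has probability at most $e^{-(N-1)a^2/2}\le N^{-k-1}$.

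A union bound shows that, for large $N$ and some $u$, the learner also stops by time $t_0$ on $\mathcal R_u$ with probability at least $1/2$. Apply the second inequality of (7) to $\mathcal R_u$ and the first to $\mathcal R_0$:

$$c_B\ell/16\le t_0\le C\alpha\,a^2c_B\ell.$$

Therefore $\alpha=\Omega(1/a^2)=\Omega(S/\log S)$. ∎
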